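\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\card}{\mathrm{card}}
\newcommand{\sag}{\mathrm{sag}}
\newcommand{\Xp}{X_{\bullet}}
\newcommand{\Yp}{Y_{\bullet}}
\newcommand{\Up}{U_{\bullet}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}

\title{The price of convexity for confidence sets\\ in classification with reject option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best classifier that labels a proportion $\eps$ of the examples has an error probability which is convex in $\eps$. We ask what it costs to keep this property after estimation, for every distribution and every sample size. With $n$ labeled examples, we show that no such procedure converges, uniformly in $\eps$, faster than $(n\log n)^{-2/3}$ at any distribution whose score has a continuous law. This holds for any amount of unlabeled data, and even if the procedure was designed for that very distribution. Conversely, we turn any plug-in rule into a convex procedure with exact rejection probability. Up to logarithms, the price of convexity is $n^{-(1+\gamma)/(2+\gamma)}$, where $\gamma$ is the margin exponent at the worst level. For regular distributions it is $n^{-2/3}$, whereas mere monotonicity of the risk costs $n^{-2+o(1)}$.
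\end{abstract}

\section{Introduction}

A classifier with reject option may decline to predict the label $Y\in\{0,1\}$ of an example $X\in\mathcal X$. Denis and Hebiri~\cite{DH} fix the probability $\eps$ of making a prediction. They describe the best rule under this constraint, the {\it $\eps$-confidence set}, and estimate it from a labeled and an unlabeled sample.

The error probability of these oracle sets is a convex function of $\eps$, a fact that goes back to Chow~\cite{Ch70}. It means that the examples given up first are those most likely to be misclassified. It also underlies two features pointed out in~\cite{DH}: the risk on the classified examples decreases when one rejects more, and each rejection probability corresponds to a rejection cost. Plug-in sets may lose all of this. We therefore ask the following question. {\it If a data-driven family of confidence sets must have exact rejection probabilities and a convex error curve, whatever the distribution, how much accuracy does it have to give up?} Two lines of work are related to it.

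i) The first one studies one level, or one cost, at a time. Rates for plug-in rules are given in~\cite{HW06} for a fixed cost and in~\cite{DH} for a fixed rejection probability. Sharper bounds, minimax results and extensions are found in~\cite{SGJ,CDH,NRR}, and the equivalence of the two formulations for a known distribution is studied in~\cite{FPV}. These results give closeness to a convex curve. They do not constrain the shape of the curve for a finite sample or a wrong model.

ii) The second one deals with shape. Jones et al.~\cite{JSK} observe that rejecting can lower the accuracy, and give conditions on the distribution that exclude this. Isotonic regression makes the empirical curve convex~\cite{FN}, and binning gives approximate calibration for all distributions~\cite{GPR}. Closest in spirit are Pestov~\cite{Pe} and Bousquet et al.~\cite{BDK}, who obtain a risk that is exactly monotone {\it in the sample size} for every distribution. The latter do so at an additive cost $O(\sqrt{\log n/n})$. We know of no earlier study of the cost of exact convexity in $\eps$.

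We determine this cost up to logarithmic factors. Our lower bounds hold at each single distribution. Under the continuity assumption of~\cite{DH} alone, they rule out any rate faster than $(n\log n)^{-2/3}$. In particular, the parametric rate is out of reach in the Gaussian mixture model. Our upper bounds come from one construction, which applies to any estimator of the regression function and does not need to know the margin exponent. We also show that the obstruction is specific to convexity, by finding the much smaller price of monotonicity.

Section~\ref{sec:convex} defines convex procedures and states the lower bounds. The construction and its guarantees are the subject of Section~\ref{sec:merged}. Section~\ref{sec:appli} treats two models and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\bigskip

\noindent{\it Notation:} Let $(X,Y)$ have distribution $\Pro$. We write $\eta^*(x)=\Pro(Y=1|X=x)$, $s^*=\1_{\{\eta^*\ge1/2\}}$ and $f^*=\max\{\eta^*,1-\eta^*\}$. The conditional error of $s^*$ is $z^*=1-f^*$. We denote by $\nu$ the law of $z^*(X)$ and by $g^*$ its quantile function, with $g^*(0)=g^*(0+)$. A confidence set takes its values in $\{\{0\},\{1\},\{0,1\}\}$, and $\{0,1\}$ means reject. We observe $n$ independent copies $\mathcal D_n$ of $(X,Y)$ and $N$ further copies $\mathcal D_N$ of $X$. The pair to predict, $(\Xp,\Yp)$, is one more independent copy. The symbols $\bP$ and $\bE$ refer to all these variables and to any auxiliary randomization. The letters $c,C$ denote positive constants that do not depend on $n$, $N$ or $\eps$ and may change from line to line.

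\section{Convex procedures}
\label{sec:convex}

\subsection{Definition and properties}

The $\eps$-confidence set $\Gamma^\bullet_\eps$ outputs $\{s^*(\Xp)\}$ on the proportion $\eps$ of the examples with the largest score $f^*$, and rejects the others. We break ties at random. Its error probability is
\[
G^*(\eps)=\bP\big(\Yp\notin\Gamma^\bullet_\eps(\Xp)\big)=\int_0^\eps g^*(t)\,dt .
\]
This function is convex and vanishes at $0$. Hence the risk given that a label is assigned, $G^*(\eps)/\eps$, is nondecreasing, which is Proposition~2 in~\cite{DH}.

A {\it procedure} is any family $(\widehat\Gamma_\eps)_{\eps\in[0,1]}$ of possibly randomized confidence sets built from $\mathcal D_n$ and $\mathcal D_N$. We do not require the sets to be nested or to share a classifier. The {\it error curve} and the {\it excess error} of a procedure are
\[
H(\eps)=\bP\big(\Yp\notin\widehat\Gamma_\eps(\Xp)\big),\qquad \Ex(\eps)=H(\eps)-G^*(\eps).
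\]

\begin{definition}
A procedure is \emph{exact} if $\bP(\card(\widehat\Gamma_\eps(\Xp))=1)=\eps$ for all $\eps$ and all $\Pro$. An exact procedure is \emph{convex} if $H$ is convex for all $\Pro$. It is \emph{monotone} if $H(\eps)/\eps$ is nondecreasing on $]0,1]$ for all $\Pro$.
\end{definition}

For an exact procedure, $\Ex\ge0$ and $\Ex(\eps)/\eps$ is the excess risk studied in~\cite{DH}. A convex procedure is monotone.

Plug-in sets can be far from both properties. Let $X$ equal $0$, $1$, $2$ with probabilities $0.01$, $0.96$, $0.03$, and let $Y=\1_{\{X=1\}}$. Use the kernel rule with weights $e^{-(x-X_i)^2/2}$. As $n$ grows, the estimated odds of the label $0$ at the three points tend to
\[
\tfrac1{96}(1+3e^{-2})e^{1/2}\;<\;\tfrac1{96}\,4e^{-1/2}\;<\;\tfrac1{96}(3+e^{-2})e^{1/2}\;<\;1 .
\]
In the limit, the rule errs on $4\%$ of the examples, and on all of the $1\%$ where it is most confident. Rescaling $X$ gives the same example for any bandwidth.

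Exactness follows from the rank argument of conformal prediction~\cite{VGS}, which only uses exchangeability. No argument of this kind can give a useful convex procedure.

\begin{proposition}
\label{prop:exch}
Suppose that a procedure classifies with probability $\eps$ and satisfies $H(\eps)\le\eps H(1)$, for all $\eps$ and under every exchangeable law of the $n+N+1$ underlying pairs. Then $H(\eps)=\eps H(1)$ under all these laws. That is, it does no better than rejecting at random.
\end{proposition}

\subsection{Relation with a fixed cost of rejection}

If rejecting costs $1-\alpha$, as in~\cite{Ch70,HW06}, the total risk of an exact $\widehat\Gamma_\eps$ is $H(\eps)+(1-\alpha)(1-\eps)$. Thus $H$ is convex if and only if each level $\eps\in\,]0,1[$ is the best one of the family for some real $\alpha$. This is the data-driven form of the correspondence described in Section~2.3 of~\cite{DH}. When it fails, some level is strictly beaten, at the same rejection probability, by tossing a coin between two other levels.

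\subsection{Lower bounds}

We define the {\it price of convexity} at $\Pro$ by
\[
\Pi_n(\Pro)=\inf\ \sup_{\eps\in[0,1]}\Ex(\eps),
\]
where the infimum is over all $N$ and all convex procedures. The procedure may be designed for $\Pro$. It only has to remain convex if the data come from another distribution. We use the continuity assumption of~\cite{DH}.
{\it
\begin{itemize}
\item[{\bf (A1)}] The law of $f^*(X)$ has no atom.
\end{itemize}}

\begin{theorem}
\label{thm:lower}
\begin{enumerate}
\item For every $\Pro$ that satisfies (A1),
\[
\limsup_{n\to\infty}\ (n\log n)^{2/3}\,\Pi_n(\Pro)>0 .
\]
\item Let $\gamma\in\,]0,1]$. Assume that for some $\alpha\in\,]1/2,1[$, some $c_1,C_1>0$ and all small $t>0$,
\begin{equation}
\label{eq:twosided}
c_1t^\gamma\le\Pro(|f^*(X)-\alpha|\le t)\le C_1t^\gamma .
\end{equation}
Then $\Pi_n(\Pro)\ge c\,(n\log n)^{-(1+\gamma)/(2+\gamma)}$ for all large $n$.
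\item If $\mathcal X$ has at least two points, then $\sup_\Pro\Pi_n(\Pro)\ge c\,(n\log n)^{-1/2}$ for all large $n$.
\end{enumerate}
\end{theorem}

The idea is to reverse the order of the conditional errors on a short range of scores. If $n$ labels cannot detect the change, a convex procedure must renounce the correct order on that range. This resembles the way honest confidence intervals are forced to be long at every regular parameter~\cite{Low}.

\section{Merged $\eps$-confidence sets}
\label{sec:merged}

From now on, our construction assumes $N\ge n\ge2$. If $N<n$, one can drop half of the labels and use these features as unlabeled data.

\subsection{Definition of the merged $\eps$-confidence sets}

Set $m=\lceil24\log n\rceil$ and $K=\lfloor n/(16m)\rfloor$. We assign to $\Xp$ a random rank $V\in[0,1]$ in three steps.

\medskip
\noindent{\it Step 1: cells.} From the first $\lceil n/2\rceil$ labeled examples, compute any estimator $\hat\eta$ with values in $[0,1]$. Let $\hat s=\1_{\{\hat\eta\ge1/2\}}$ and $\hat f=\max\{\hat\eta,1-\hat\eta\}$. The remaining labeled examples are the {\it checking examples}. Order all features by decreasing $\hat f$, and break ties with independent uniform variables attached to them. Among the first $mK-1$ points of $\mathcal D_N$, those of ranks $m,2m,\dots,(K-1)m$ cut this order into cells $1,\dots,K$. The other points of $\mathcal D_N$, together with $\Xp$, form the {\it pool}. Let $p_j$ be the proportion of the pool in cell $j$, and let $t_k=p_1+\dots+p_k$.

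The design is {\it balanced} if $K\ge2$, all $p_j$ lie in $[1/(4K),4/K]$, and each cell contains at least $2m$ checking examples. If it is not balanced, draw $V$ uniformly on $[0,1]$ and stop. Otherwise, let $W$ and $W'$ be the binary $K\times m$ arrays whose $j$-th rows record the errors of $\hat s$ on the first $m$ and on the next $m$ checking examples of cell $j$.

\medskip
\noindent{\it Step 2: blocks.} A {\it segment} is a set of cells $B=\,]j,k]=\{j+1,\dots,k\}$. For an array with row means $\hat\theta_1,\dots,\hat\theta_K$, put
\[
p(B)=\sum_{j\in B}p_j,\qquad \hat\theta(B)=\frac1{p(B)}\sum_{j\in B}p_j\hat\theta_j,\qquad \varrho(B)=\frac1{\sqrt{Kp(B)}} .
\]
We write $B\prec B'$ if $\hat\theta(B')-\hat\theta(B)>\varrho(B)+\varrho(B')$. One of the following rules turns the array into a partition of the cells into segments, which we call {\it blocks}.
\begin{itemize}
\item {\it Convex rule.} The blocks are the level sets of a minimizer, over $v_1\le\dots\le v_K$, of
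\[
\sum_{j=1}^Kp_j(\hat\theta_j-v_j)^2+\frac3K\,\card\{v_1,\dots,v_K\}.
\]
Ties between minimizers are broken by a fixed convention. This is reduced isotonic regression; see~\cite{GHZ}.
\item {\it Monotone rule.} Start with $k=K$. Let $j$ be the largest index in $\{1,\dots,k-1\}$ such that $]0,j]\prec\,]j,k]$, or $j=0$ if there is none. Make $]j,k]$ a block, replace $k$ by $j$, and repeat until $k=0$.
\end{itemize}
The array is {\it split} if the rule returns at least two blocks.

\medskip
\noindent{\it Step 3: rank.} Let $\pi^W_{jk}=1/p(B)$ if $j$ and $k$ lie in the same block $B$ of $W$, and $\pi^W_{jk}=0$ otherwise. With the row means of $W$, let
\[
\pi^+_{jk}=1+(t_{k-1}+t_k-1)\big(\hat\theta_j-\hat\theta(]0,K])\big).
\]
Let $\phi$ be the proportion of split arrays among those that have as many ones as $W'$. Set $T=1$ if $W'$ is split and $T=-\phi/(1-\phi)$ otherwise. Finally, let
\begin{equation}
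\label{eq:pi}
\pi_{jk}=(1-n^{-2})\big(1+T(\pi^W_{jk}-1)\big)+n^{-2}\pi^+_{jk}.
\end{equation}
If $\Xp$ lies in cell $j$, draw $k$ with probability $p_k\pi_{jk}$, and then draw $V$ uniformly on $]t_{k-1},t_k]$. We check in the Appendix that these numbers are probabilities.

\begin{definition}
The merged $\eps$-confidence set equals $\{\hat s(\Xp)\}$ if $V\le\eps$, and $\{0,1\}$ otherwise.
\end{definition}

\begin{remark}
These sets are nested and keep the classifier $\hat s$. Step 2 retains the order given by $\hat f$ where the labels confirm it. Step 3 compensates for the rare false confirmations. Indeed, $\pi^+$ bends the error curve the right way under every distribution, by the same variance identity as in Schlag's proportional imitation rule~\cite{Sch}. This gain is quadratic in the differences between the error rates of the cells, while a false confirmation causes a linear loss. The factor $T$ has mean zero when all these rates are equal, and so makes the loss quadratic too. Keeping a reserve to pay for rare mistakes is also the principle of~\cite{BDK}, where the reserve comes from noise added to the predictions.
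\end{remark}

\subsection{Theoretical performance}

Given $\hat\eta$, let $\Up$ be the probability that an independent feature precedes $\Xp$ in the order of Step~1. This variable is uniform on $[0,1]$. Let $\widetilde\Gamma_\eps$ output $\{\hat s(\Xp)\}$ if $\Up\le\eps$, and reject otherwise. This is the plug-in set for a known distribution of the features. Let $G(\eps)$ be its error probability given $\hat\eta$. We have $G\ge G^*$, and we measure the quality of $\hat\eta$ by
\[
\delta=\sup_{\eps\in[0,1]}\big(G(\eps)-G^*(\eps)\big),\qquad \Delta_n=\bE[\delta].
\]
The next assumption is the margin condition of~\cite{HW06,DH}, required at all levels.
{\it
\begin{itemize}
\item[{\bf (A2)}] There are $\gamma\in\,]0,1]$ and $C_1$ such that $\Pro(|f^*(X)-\alpha|\le t)\le C_1t^\gamma$ for all $\alpha$ and all $t>0$.
\end{itemize}}
The usual comparison argument for plug-in rules~\cite{HW06,AT} controls $\Delta_n$.

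\begin{proposition}
\label{prop:delta}
We always have $\Delta_n\le2\,\bE|\hat\eta(\Xp)-\eta^*(\Xp)|$. Under (A2), for all $\tau>0$,
\[
\Delta_n\le4C_1\tau^{1+\gamma}+\bP\big(|\hat\eta(\Xp)-\eta^*(\Xp)|>\tau\big).
\]
\end{proposition}

We can now state the counterpart of Theorem~\ref{thm:lower}.

\begin{theorem}
\label{thm:upper}
Let $\hat\eta$ be any estimator.
\begin{enumerate}
\item The merged confidence sets form a convex procedure under the convex rule, and a monotone procedure under the monotone rule.
\item Under the convex rule, $H(\eps)\le\bE[G(\eps)]+C\sqrt{\log n/n}$ for all $\Pro$ and all $\eps$, where $C$ is an absolute constant.
\item Under the convex rule and (A2), with $C$ depending only on $\gamma$ and $C_1$,
\[
\sup_{\eps\in[0,1]}\Ex(\eps)\le C\left(\Delta_n+\Big(\frac{\log n}n\Big)^{\frac{1+\gamma}{2+\gamma}}+\frac1{\sqrt N}\right).
\]
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:delta}, an estimator that is $L_1$-consistent for all distributions, such as nearest neighbors in $\mathbb R^d$~\cite{St}, gives a convex procedure that is universally consistent.

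Next, fix $\Pro$, take for $\hat\eta$ its regression function, and let $N\to\infty$. Then $\Delta_n=0$. Hence, under (A2) and~\eqref{eq:twosided}, for large $n$,
\begin{equation}
\label{eq:price}
c\,(n\log n)^{-\frac{1+\gamma}{2+\gamma}}\ \le\ \Pi_n(\Pro)\ \le\ C\,(n/\log n)^{-\frac{1+\gamma}{2+\gamma}} .
\end{equation}
The same bounds with $\gamma=0$ hold for $\sup_\Pro\Pi_n(\Pro)$.

Our last result compares convexity and monotonicity on an interval of regular levels.
{\it
\begin{itemize}
\item[{\bf (A3)}] The function $g^*$ is Lipschitz on a neighborhood of a compact interval $I\subset\,]0,1[$ of positive length.
\end{itemize}}

\begin{theorem}
\label{thm:compare}
Assume (A2) with $\gamma=1$, and (A3). The following holds for large $n$, and the lower bounds hold for every $N$.
\begin{enumerate}
\item The convex rule gives $\sup_I\Ex\le C\big(\Delta_n+(\log n/n)^{2/3}\big)$. Every convex procedure has
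\[
\int_I\Ex(\eps)\,d\eps\ge c\,(n\log n)^{-2/3}.
\]
\item The monotone rule gives $\sup_I\Ex\le C\big(\Delta_n+(\log n/n)^2+1/N\big)$. Every monotone procedure has
\[
\sup_I\Ex\ge n^{-2}e^{-C\sqrt{\log n}}.
\]
\end{enumerate}
\end{theorem}

Note that the price of convexity is paid on average over the levels, and not only at a few of them.

\section{Applications}
\label{sec:appli}

\subsection{Gaussian mixture}

Consider the model of Section~2.2 in~\cite{DH}: $Y$ is a fair coin and $X|Y=y\sim\mathcal N(\mu_y,\Sigma)$, with $\mu_0\ne\mu_1$. The logit of $\eta^*(X)$ is then a mixture of two normal variables. So $f^*(X)$ has a density that is bounded, continuous and positive on $]1/2,1[$. Thus (A2) holds with $\gamma=1$, and (A3) holds for every $I$.

Suppose that $\Sigma$ is known and plug in the empirical class means. Gaussian tail bounds give $\bP(|\hat\eta(\Xp)-\eta^*(\Xp)|>C\log n/\sqrt n)\le C/n$, so that $\Delta_n=O(\log^2n/n)$. With $N=n$, the monotone rule therefore has excess risk $O(\log^2n/n)$ on $I$. In contrast, the best convex procedure has excess risk $n^{-2/3}$ up to logarithms, and knowing $\mu_0$, $\mu_1$ and $\Sigma$ in advance does not help it.

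\subsection{Smooth regression functions}

Let $\eta^*$ be $\beta$-H\"older on $\mathbb R^d$, and let $X$ satisfy the strong density assumption of~\cite{AT}. By Theorem~3.2 there, a local polynomial estimator satisfies, for almost every $x$,
\[
\bP(|\hat\eta(x)-\eta^*(x)|\ge\tau)\le C\exp\big(-c\,n^{2\beta/(2\beta+d)}\tau^2\big).
\]
Under (A2), Proposition~\ref{prop:delta} bounds $\Delta_n$ by $n^{-\beta(1+\gamma)/(2\beta+d)}$ up to logarithms. Comparing with~\eqref{eq:price} reveals a transition at $\gamma\beta=d$. If $\gamma\beta\le d$, the convex rule keeps this rate once $N$ is large enough. If $\gamma\beta>d$ and~\eqref{eq:twosided} holds, no convex procedure keeps it at all levels.

\section{Conclusion}
\label{sec:conclusion}

Exact rejection probabilities and a convex error curve can be guaranteed together for all distributions, and we have found the exponent of the price. Our upper and lower bounds differ by logarithmic factors, and by a factor $n^{o(1)}$ for monotonicity. We do not claim that the terms in $N$ are optimal. Like the risk in~\cite{DH}, the curve $H$ is an average over the samples, and we make no claim of convexity given the samples. The constants are not tuned for practice, and we have not addressed the efficient computation of $\phi$.

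\section{Appendix}

\subsection{Tool lemma}

For $\lambda\in[0,1/2]$ and an output $\Gamma$, define
\[
\ell_\lambda(x,\Gamma)=\Pro(Y\notin\Gamma|X=x)-\lambda\1_{\{\card(\Gamma)=1\}},\qquad r_\lambda(x,\Gamma)=\ell_\lambda(x,\Gamma)-\min_{\Gamma'}\ell_\lambda(x,\Gamma').
\]
With $z=z^*(x)$, the three values of $\ell_\lambda$ are $0$, $z-\lambda$ and $1-z-\lambda$. Hence $0\le r_\lambda\le1$. If $\lambda=g^*(\eps)$, the set $\Gamma^\bullet_\eps$ minimizes $\ell_\lambda$ almost surely. So a data-driven set $\Gamma$ that classifies with probability $t$ satisfies
\begin{equation}
\label{eq:regret}
\bE\big[r_\lambda(\Xp,\Gamma(\Xp))\big]=\bP(\Yp\notin\Gamma(\Xp))-G^*(\eps)-\lambda(t-\eps),\qquad\lambda=g^*(\eps).
\end{equation}
For $t=\eps$ this is the decomposition in Proposition~1 of~\cite{DH}. For an exact procedure we write $R_\eps=r_{g^*(\eps)}(\Xp,\widehat\Gamma_\eps(\Xp))$, so that $\bE[R_\eps]=\Ex(\eps)$.

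Given $\psi:[0,1/2]\to[0,1]$, let $\Pro_\psi$ be the distribution with the same marginal as $\Pro$ and with $\Pro_\psi(Y\ne s^*(X)|X)=\psi(z^*(X))$. We write $\bP_\psi$, $\bE_\psi$ and $H_\psi$ when the data come from $\Pro_\psi$. The functions $s^*$, $z^*$, $g^*$ and $r_\lambda$ always refer to $\Pro$. Under $\Pro_\psi$, the set $\Gamma^\bullet_\eps$ has error probability $G_\psi(\eps)=\int_0^\eps\psi(g^*(t))\,dt$.

\begin{lm}
\label{lem:distort}
If $\psi$ is $A$-Lipschitz and $\psi(1/2)=1/2$, then every exact procedure satisfies $|H_\psi(\eps)-G_\psi(\eps)|\le A\,\bE_\psi[R_\eps]$ for all $\eps$.
\end{lm}

\begin{proof}
Let $\lambda=g^*(\eps)$ and $\ell'(x,\Gamma)=\Pro_\psi(Y\notin\Gamma|X=x)-\psi(\lambda)\1_{\{\card(\Gamma)=1\}}$. The three values of $\ell'$ are $0$, $\psi(z)-\psi(\lambda)$ and $1-\psi(z)-\psi(\lambda)$. Since $z,\lambda\le1/2$,
\[
|\psi(z)-\psi(\lambda)|\le A|z-\lambda|,\quad|1-\psi(z)-\psi(\lambda)|\le A(1-z-\lambda),\quad|1-2\psi(z)|\le A(1-2z).
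\]
So between any two outputs, $\ell'$ differs by at most $A$ times as much as $\ell_\lambda$. In particular, $|\ell'(\Xp,\widehat\Gamma_\eps(\Xp))-\ell'(\Xp,\Gamma^\bullet_\eps(\Xp))|\le AR_\eps$. Under $\Pro_\psi$ both sets classify with probability $\eps$. Hence the difference inside the absolute value has mean $H_\psi(\eps)-G_\psi(\eps)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exch}}

Fix $n+N+1$ features. For each vector $y$ of labels, a uniformly random ordering of the pairs is exchangeable. Let $H_y$ be the corresponding error curve, so that $\eps H_y(1)-H_y(\eps)\ge0$. If $y$ is itself uniform, then $\Yp$ is a fair coin independent of everything observed. The average of $H_y(\eps)$ over $y$ is therefore $\eps/2$. The nonnegative numbers $\eps H_y(1)-H_y(\eps)$ thus have average zero, and all of them vanish. Every exchangeable law is a mixture of such random orderings, which concludes the proof.

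\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Intermediate result}

For a function $F$ and $s<u<t$, let
\[
\sag_F(s,u,t)=\frac{t-u}{t-s}F(s)+\frac{u-s}{t-s}F(t)-F(u).
\]
For a closed interval $J$, let $|J|$ be its length and $3J$ the concentric interval of length $3|J|$. Let $\bar z_J$ be the mean of $\nu$ conditioned on $J$, and put $D(J)=\int_J|z-\bar z_J|\,d\nu(z)$. We set $D(J)=0$ if $\nu(J)=0$.

\begin{lm}
\label{lem:reverse}
Let $n\ge3$ and $a>0$. Let $J$ satisfy
\begin{equation}
\label{eq:Jcond}
3J\subset[a,1/2],\qquad2|J|\log n\le a,\qquad4|J|^2\nu(3J)\,n\log n\le a^2 .
\end{equation}
If $s<u<t$ and $g^*(]s,t[)\subset J$, then every convex procedure satisfies
\[
\max\{\Ex(s),\Ex(u),\Ex(t)\}\ge\sag_{G^*}(s,u,t)/30-1/n .
\]
In particular, $\Pi_n(\Pro)\ge D(J)/60-1/n$.
\end{lm}

\begin{proof}
Let $\psi$ be continuous, equal to the identity outside $3J$, and with slopes $2,-1,2$ on the three thirds of $3J$. It is $2$-Lipschitz and $|\psi(z)-z|\le|J|$. The function $G_\psi+G^*$ is affine on $[s,t]$, so $\sag_{G_\psi}(s,u,t)=-\sag_{G^*}(s,u,t)$. Convexity gives $\sag_{H_\psi}(s,u,t)\ge0$. By Lemma~\ref{lem:distort},
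\[
\sag_{G^*}(s,u,t)\le2\max_{\eps\in\{s,u,t\}}|H_\psi(\eps)-G_\psi(\eps)|\le4\max_{\eps\in\{s,u,t\}}\bE_\psi[R_\eps].
\]
Let $\Lambda$ be the likelihood ratio of $\mathcal D_n$ under $\Pro_\psi$ with respect to $\Pro$. It is a product of $n$ independent factors $1+\xi$. Here $\bE[\xi]=0$, $|\xi|\le|J|/a$, and $\xi=0$ unless $z^*(X)\in3J$. Take $k=1+\log n\le2\log n$. Then $k|\xi|\le1$, so $(1+\xi)^k\le e^{k\xi}\le1+k\xi+k^2\xi^2$. By~\eqref{eq:Jcond},
\[
\bE[\Lambda^k]\le\exp\big(nk^2|J|^2\nu(3J)/a^2\big)\le n,\qquad\bP_\psi(\Lambda>e^2)\le e^{-2(k-1)}\bE[\Lambda^k]\le1/n .
\]
The variable $R_\eps$ lies in $[0,1]$ and depends on labels only through $\mathcal D_n$. Hence $\bE_\psi[R_\eps]\le e^2\Ex(\eps)+1/n$. Since $4e^2<30$, the first claim follows.

For the second claim we may assume $D(J)>0$. Take $s=\nu([0,\min J[)$, $u=\nu([0,\bar z_J])$ and $t=\nu([0,\max J])$. Then $\sag_{G^*}(s,u,t)=\int_s^u(\bar z_J-g^*)=D(J)/2$.
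\end{proof}

\subsubsection{Theorem~\ref{thm:lower}}

{\it Point 1.} By (A1), some compact interval $[2a,b]\subset\,]0,1/2[$ has $\nu$-mass at least $1/2$. Divide it into closed intervals $J$ of equal small length $h$. The sum of the $\nu(J)$ is at least $1/2$, and the sum of the $h+\nu(3J)$ is at most $4$. So one of them, $J_0$, satisfies $\nu(J_0)\ge S/8$ with $S=h+\nu(3J_0)$. We claim that some closed interval $J\subset J_0$ satisfies
\begin{equation}
\label{eq:goodJ}
D(J)>x^{2/3}/200,\qquad\text{where }x=|J|^2\nu(3J).
\end{equation}
Suppose not, and define $J_{k+1}=\{z\in J_k:|z-\bar z_{J_k}|\le|J_k|/4\}$. Then $|J_k|\le2^{-k}h$, and Markov's inequality gives
\[
\nu(J_k\setminus J_{k+1})\le\frac{4D(J_k)}{|J_k|}\le\frac{|J_k|^{1/3}\nu(3J_0)^{2/3}}{50}\le\frac{2^{-k/3}S}{50}.
\]
These bounds add up to less than $S/10$. By induction, every $J_k$ is well defined and has mass at least $S/40$. Their intersection is then an atom, which contradicts (A1).

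Take $J$ as in~\eqref{eq:goodJ}, and let $n$ be the largest integer with $4xn\log n\le a^2$. As $h\to0$, we have $n\to\infty$ and $xn\log n\to a^2/4$. Since $D(J)\le x/|J|$, \eqref{eq:goodJ} gives $|J|<200x^{1/3}$, and so $|J|\log n\to0$. Thus~\eqref{eq:Jcond} holds for small $h$. Lemma~\ref{lem:reverse} gives $\Pi_n(\Pro)\ge c(n\log n)^{-2/3}$ for arbitrarily large $n$.

\medskip
\noindent{\it Point 2.} Let $J$ have center $z_0=1-\alpha$ and small length $h$. By~\eqref{eq:twosided}, for a small constant $\kappa$, both sets $\{|z-z_0|\le\kappa h\}$ and $\{2\kappa h<|z-z_0|\le h/2\}$ have mass at least $ch^\gamma$. One of them is at distance at least $\kappa h/2$ from $\bar z_J$. Hence $D(J)\ge ch^{1+\gamma}$, while $\nu(3J)\le Ch^\gamma$. Apply Lemma~\ref{lem:reverse} with $a=z_0/2$ and with $h$ a small multiple of $(n\log n)^{-1/(2+\gamma)}$.

\medskip
\noindent{\it Point 3.} Let $h=(n\log n)^{-1/2}/16$, and let $z^*(X)$ be uniform on $\{1/4,1/4+h\}$. Apply Lemma~\ref{lem:reverse} with $a=1/8$ and $J=[1/4,1/4+h]$, for which $D(J)=h/2$.

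\subsection{Proof of Proposition~\ref{prop:delta}}

Condition on $\hat\eta$ and put $\mathrm{err}=|\hat\eta-\eta^*|$. Let $\lambda\in[0,1/2]$ be an $\eps$-quantile of $1-\hat f(X)$. The sets $\widetilde\Gamma_\eps$ and $\Gamma^\bullet_\eps$ classify with the same probability, and $r_\lambda\ge0$. So $G(\eps)-G^*(\eps)$ is at most the mean of $r_\lambda(\Xp,\widetilde\Gamma_\eps(\Xp))$.

The set $\widetilde\Gamma_\eps$ minimizes the version of $\ell_\lambda$ computed with $\hat\eta$, which differs from $\ell_\lambda$ by at most $\mathrm{err}$. Hence this value of $r_\lambda$ is at most $2\,\mathrm{err}$. It vanishes unless $|z^*-\lambda|\le\mathrm{err}$ or $|z^*-1/2|\le\mathrm{err}$. Under (A2), its mean on $\{\mathrm{err}\le\tau\}$ is therefore at most $2\tau\cdot2C_1\tau^\gamma$, and elsewhere it is at most $1$. None of these bounds depends on $\eps$, and both claims follow.

\subsection{Proof of Theorem~\ref{thm:upper}}

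\subsubsection{Intermediate results}

\begin{lm}
\label{lem:blocks}
Under the convex rule, consecutive blocks satisfy $B\prec B'$. Moreover, if a block $B$ is cut into consecutive segments $B_1,B_2$, and $\mu=p(B_1)p(B_2)/p(B)$, then
\begin{equation}
\label{eq:cut}
\mu\big(\hat\theta(B_2)-\hat\theta(B_1)\big)\le2\sqrt{p(B)/K}.
\end{equation}
\end{lm}

\begin{proof}
The value of a minimizer on a block $B$ can be moved slightly in both directions, so it equals $\hat\theta(B)$. Merging $B$ and $B'$ preserves the order constraint and saves the penalty $3/K$. It adds $(\hat\theta(B')-\hat\theta(B))^2/(1/p(B)+1/p(B'))$ to the sum of squares. Thus $(\hat\theta(B')-\hat\theta(B))^2\ge3(\varrho(B)^2+\varrho(B')^2)$, which gives $B\prec B'$.

Now let $\varrho=\varrho(B)$ and $y=\hat\theta(B_2)-\hat\theta(B_1)$. Lower the minimizer on $B_1$ by $\varrho\,p(B_2)/p(B)$, and raise it on $B_2$ by $\varrho\,p(B_1)/p(B)$. By the first claim it remains nondecreasing. It takes one more value, and the sum of squares decreases by $\mu(2y\varrho-\varrho^2)$. This quantity is therefore at most $3/K=3p(B)\varrho^2$. Since $\mu\le p(B)$, we get $\mu y\le2p(B)\varrho$, which is~\eqref{eq:cut}.
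\end{proof}

Let $\mathcal F$ be generated by $\hat\eta$, the cells, the cell of each checking example, and $(p_j)$. Given $\hat\eta$ and the cells, let $q_j$ be the probability of cell $j$, and let $\theta_j$ be the conditional error probability of $\hat s$ in that cell. We define $\theta(B)$ like $\hat\theta(B)$, with the weights $p_j$.

Condition on $\mathcal F$ and assume that the design is balanced. The entries of $W$ and $W'$ are then independent Bernoulli variables, with parameter $\theta_j$ in row $j$. The members of the pool are i.i.d. Hence, independently of $(W,W')$, the point $\Xp$ lies in cell $j$ with probability $p_j$, and it is then misclassified by $\hat s$ with probability $\theta_j$.

We call an array {\it accurate} if $|\hat\theta(B)-\theta(B)|\le\varrho(B)$ for all segments $B$. For an accurate array, $B\prec B'$ implies $\theta(B)<\theta(B')$. The squared weights of the entries in $\hat\theta(B)$ add up to at most $4/(mKp(B))$. By Hoeffding's inequality, for any $\theta\in[0,1]^K$, an array is inaccurate with probability at most
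\begin{equation}
\label{eq:acc}
2K^2e^{-m/2}\le n^{-10}.
\end{equation}

\begin{lm}
\label{lem:gate}
Let $\omega=\max_j\theta_j-\min_j\theta_j$. For a balanced design and either rule,
\[
-2n^{-9}\le T\le1\qquad\text{and}\qquad-2n^{-8}\omega\le\bE[T|\mathcal F]\le n\omega .
\]
\end{lm}

\begin{proof}
First consider an array of i.i.d.\ Bernoulli entries with parameter $t$. If it is accurate, it is not split. So it is split with probability at most $n^{-10}$. For $t=i/(mK)$, the integer $i$ is a mode of its number of ones, and so has probability at least $1/(mK+1)\ge1/n$. Given this number, the array is uniform. Hence $\phi\le n^{-9}$ whatever the number of ones, which gives the first claim. Moreover, by the choice of $\phi$, the variable $T$ has mean zero for every $t$.

The second claim is now clear if $\omega\in\{0,1\}$. Otherwise, let $\theta_-=\min_j\theta_j$ and write
\[
\mathrm{Ber}(\theta_j)=(1-\omega)\,\mathrm{Ber}\Big(\frac{\theta_-}{1-\omega}\Big)+\omega\,\mathrm{Ber}\Big(\frac{\theta_j-\theta_-}\omega\Big).
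\]
So the law of $W'$ is a mixture that gives weight $(1-\omega)^{mK}\ge1-n\omega$ to an i.i.d.\ law. This component contributes zero to the mean of $T$. The first claim bounds the rest.
\end{proof}

\subsubsection{Point 1 of Theorem~\ref{thm:upper}}

The three properties are preserved by averaging, so we may condition on $\mathcal F$. If the design is not balanced, then $V$ is an independent uniform variable and the error curve is linear. Assume that it is balanced.

We have $\sum_kp_k(t_{k-1}+t_k-1)=0$. It follows that $\pi^W$, $\pi^+$ and $\pi$ all satisfy
\[
\sum_kp_k\pi_{jk}=1,\qquad\sum_jp_j\pi_{jk}=1 .
\]
Also $\pi^+\ge0$. Since $0\le\pi^W\le4K$, Lemma~\ref{lem:gate} gives $1+T(\pi^W-1)\ge0$. So Step~3 is well defined, and $V$ falls in $]t_{k-1},t_k]$ with probability $\sum_jp_jp_k\pi_{jk}=p_k$. Hence $V$ is uniform and the procedure is exact.

The conditional error curve is piecewise linear. Its slope on $]t_{k-1},t_k]$ is $h_k=\bE[\sum_jp_j\pi_{jk}\theta_j|\mathcal F]$. For $1\le k<K$, put
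\[
L_k(h)=h_{k+1}-h_k\ \ \text{(convex rule)},\qquad L_k(h)=h_{k+1}-\frac1{t_k}\sum_{i\le k}p_ih_i\ \ \text{(monotone rule)}.
\]
It suffices to show that $L_k(h)\ge0$ for all $k$. For the monotone rule, this is because the conditional risk equals $h_{k+1}-t_kL_k(h)/\eps$ on $]t_k,t_{k+1}]$.

Let $h^W_k=\theta(B)$, where $B$ is the block of $W$ that contains $k$. Let $h^+_k=t_{k-1}+t_k-1$ and $\sigma^2=\sum_jp_j(\theta_j-\theta(]0,K]))^2$. The linear form $L_k$ vanishes on constants, and $T$ is independent of $W$. So~\eqref{eq:pi} gives
\begin{equation}
\label{eq:Lk}
L_k(h)=(1-n^{-2})\,\bE[T|\mathcal F]\,\bE[L_k(h^W)|\mathcal F]+n^{-2}\sigma^2L_k(h^+).
\end{equation}
We always have $|L_k(h^W)|\le\omega$. We claim that $L_k(h^W)\ge0$ if $W$ is accurate. For the convex rule, this follows from Lemma~\ref{lem:blocks}. For the monotone rule, let $]j,l]$ be the block that contains $k+1$. If $j=0$, then $L_k(h^W)=0$. Otherwise, the weighted mean of $h^W_1,\dots,h^W_k$ is a convex combination of $\theta(]0,j])$ and $\theta(]j,l])=h^W_{k+1}$, and $]0,j]\prec\,]j,l]$. This proves the claim.

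By~\eqref{eq:acc}, $\bE[L_k(h^W)|\mathcal F]$ lies in $[-n^{-10}\omega,\omega]$. By Lemma~\ref{lem:gate}, the first term of~\eqref{eq:Lk} is then at least $-2n^{-8}\omega^2$. On the other hand, $p_j\ge1/(4K)$ gives $\sigma^2\ge\omega^2/(8K)$ and $L_k(h^+)\ge p_k+p_{k+1}\ge1/(2K)$. Since $4K\le n$, the second term is at least $n^{-4}\omega^2$. Hence $L_k(h)\ge0$.

\subsubsection{Points 2 and 3 of Theorem~\ref{thm:upper}}
\label{sec:risk}

By enlarging $C$, we may assume $K\ge2$. Then $1/K\le C\log n/n$. The pool has size $M\ge N/2\ge8mK$, and there are at least $8mK$ checking examples.

\medskip
\noindent{\it A good event.} Put $u_k=q_1+\dots+q_k$, so that $\Xp$ lies in cell $k$ when $u_{k-1}<\Up\le u_k$. For $B=\,]j,k]$, put
\[
q(B)=u_k-u_j,\qquad\theta_q(B)=\frac{G(u_k)-G(u_j)}{q(B)},\qquad\theta^*(B)=\frac{G^*(u_k)-G^*(u_j)}{q(B)} .
\]
Let $\Omega$ be the event on which:
\begin{itemize}
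\item[a)] each cell has $1/(2K)\le q_j\le2/K$, has $q_j/2\le p_j\le2q_j$, and contains at least $2m$ checking examples (so the design is balanced);
\item[b)] $|\theta(B)-\theta_q(B)|\le\varrho(B)$ for all segments $B$;
\item[c)] $W$ and $W'$ are accurate.
\end{itemize}
Each $q_j$ is distributed as the $m$-th smallest of $mK-1$ uniform variables. Thus each of the five requirements in a), taken in turn, concerns a deviation of a binomial variable by a factor two. By Chernoff's bound, each fails with probability at most $e^{-m/8}\le n^{-3}$ per cell. Given $\hat\eta$, the cells and $p(B)>0$, the variable $\theta(B)$ is an average of $Mp(B)$ i.i.d.\ variables in $[0,1]$ with mean $\theta_q(B)$. By Hoeffding's inequality, b) fails for $B$ with probability at most $2e^{-2M/K}\le2e^{-16m}$. With~\eqref{eq:acc}, we get $\bP(\Omega^c)\le n^{-2}$.

Since $0\le G-G^*\le\delta$, on $\Omega$ both arrays satisfy, for all segments,
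\begin{equation}
\label{eq:close}
|\hat\theta(B)-\theta^*(B)|\le\frac3{\sqrt{Kq(B)}}+\frac\delta{q(B)} .
\end{equation}

Each of the $M-1$ other members of the pool has a uniform rank, defined like $\Up$. Let $\zeta_0$ be $1/M$ plus the Kolmogorov distance between the empirical law of these ranks and the uniform law. Then $|t_k-u_k|\le\zeta_0$ for all $k$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Ma} bounds the probability that this distance exceeds $t$ by $2e^{-2(M-1)t^2}$. Hence $\bE[\zeta_0^2]\le C/N$.

\begin{lm}
\label{lem:sandwich}
Let $\Gamma$ be a data-driven set that classifies with probability $\eps$, using the label $\hat s$. Let $b\in\,]0,\infty]$, and let $\zeta\ge0$ depend only on the two samples and their tie-breaking variables. Assume that on $\Omega\cap\{\zeta\le b\}$, the set $\Gamma$ classifies when $\Up\le\eps-\zeta$ and rejects when $\Up>\eps+\zeta$. Then
\[
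\bP(\Yp\notin\Gamma(\Xp))-G^*(\eps)\le2\Delta_n+n^{-2}+
\begin{cases}
\bE[\zeta]&\text{if }b=\infty,\\
(A+b^{-2})\,\bE[\zeta^2]&\text{if $g^*$ is $A$-Lipschitz on }[\eps-b,\eps+b].
\end{cases}
\]
\end{lm}

\begin{proof}
Let $\lambda=g^*(\eps)$, and let $\eps_\pm$ be $\eps\pm\zeta$ truncated to $[0,1]$. On $\Omega\cap\{\zeta\le b\}$, the output of $\Gamma$ is that of $\widetilde\Gamma_{\eps_-}$ or that of $\widetilde\Gamma_{\eps_+}$. As $0\le r_\lambda\le1$, we have at the point $\Xp$
\[
r_\lambda(\Gamma)\le\big(r_\lambda(\widetilde\Gamma_{\eps_-})+r_\lambda(\widetilde\Gamma_{\eps_+})\big)\1_{\{\zeta\le b\}}+\1_{\{\zeta>b\}}+\1_{\Omega^c}.
\]
By~\eqref{eq:regret}, the mean of $r_\lambda(\widetilde\Gamma_{\eps_\pm})$ given the samples is at most $\delta+\int_\eps^{\eps_\pm}(g^*-\lambda)$. The integral is at most $\zeta/2$. In the Lipschitz case with $\zeta\le b$, it is at most $A\zeta^2/2$. We conclude by~\eqref{eq:regret} and Markov's inequality.
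\end{proof}

\noindent{\it Removing the correction.} Let $W^\circ=W$ if $W'$ is split, and $W^\circ=W'$ otherwise. In the second case $\pi^{W^\circ}\equiv1$. Using $\pi^{W^\circ}$ instead of $\pi$ in Step~3 gives another exact procedure. Let $H^\circ$ be its error curve. By Lemma~\ref{lem:gate}, the conditional law of $V$ changes by at most $n^{-2}+2n^{-9}$ in total variation. So, for either rule,
\begin{equation}
\label{eq:Hcirc}
|H-H^\circ|\le2n^{-2}.
\end{equation}
From now on, blocks and row means are those of $W^\circ$.

\medskip
\noindent{\it Removing the blocks.} Let $H^1$ be the error curve of the exact procedure that draws $V$ uniformly on $]t_{j-1},t_j]$ when $\Xp$ lies in cell $j$. Given $(\mathcal F,W,W')$, its curve has slope $\theta_j$ on this interval. The conditional curve behind $H^\circ$ interpolates it linearly between the ends of the blocks. At a point $t_i$ that cuts a block $B$ into $B_1$ and $B_2$, the difference of the two curves is $\mu(\theta(B_2)-\theta(B_1))$, with $\mu$ as in Lemma~\ref{lem:blocks}. On $\Omega$, this is at most $4\sqrt{p(B)/K}$, by~\eqref{eq:cut}, accuracy and $\mu\le\min\{p(B_1),p(B_2)\}$. Both curves are linear between the $t_i$. So for the convex rule,
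\begin{equation}
\label{eq:main}
H(\eps)\le H^1(\eps)+4\,\bE\Big[\1_\Omega\max_{\text{blocks }B}\sqrt{p(B)/K}\Big]+3n^{-2}.
\end{equation}

For the procedure behind $H^1$, we have $|V-\Up|\le\zeta_1:=\zeta_0+2/K$ on $\Omega$. Since $G$ is $1$-Lipschitz and $\zeta_1$ does not depend on the pair to predict, $H^1(\eps)\le\bE[G(\eps)]+\bE[\zeta_1]+n^{-2}$. With $p(B)\le1$ in~\eqref{eq:main}, this proves point~2.

\medskip
\noindent{\it Size of the blocks.} Assumption (A2) implies
\begin{equation}
\label{eq:growth}
g^*(t)-g^*(s)\ge\big((t-s)/C_1\big)^{1/\gamma},\qquad s<t .
\end{equation}
Work on $\Omega$, and let $B=\,]j,k]$ be a block with $w=q(B)\ge6/K$. Some $u_i$ lies in the middle third of $[u_j,u_k]$. Cut $B$ there. Then $q(B_1),q(B_2)\ge w/3$ and $\mu\ge w/12$. By~\eqref{eq:growth}, $\theta^*(B_2)-\theta^*(B_1)\ge cw^{1/\gamma}$. Combining this with~\eqref{eq:cut} and~\eqref{eq:close}, we get
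\[
w^{1+1/\gamma}\le C\big(\sqrt{w/K}+\delta\big).
\]
So either $\sqrt{w/K}\le\delta$ or $w\le CK^{-\gamma/(2+\gamma)}$. The second alternative also covers the case $w<6/K$. As $p(B)\le2w$, \eqref{eq:main} becomes
\begin{equation}
\label{eq:main2}
H(\eps)\le H^1(\eps)+C\big(\Delta_n+K^{-(1+\gamma)/(2+\gamma)}\big).
\end{equation}
Lemma~\ref{lem:sandwich} with $\zeta=\zeta_1$ and $b=\infty$ gives $H^1-G^*\le2\Delta_n+C(1/K+N^{-1/2})$. Point~3 follows.

\subsection{Proof of Theorem~\ref{thm:compare}}

Choose $b>0$ such that $I+[-b,b]\subset[b,1-b]$ and $g^*$ is Lipschitz on this set. By~\eqref{eq:growth}, $g^*$ is bi-Lipschitz there, and it stays away from $0$ and $1/2$.

\medskip
\noindent{\it Point 1.} The upper bound follows from~\eqref{eq:main2} and the Lipschitz case of Lemma~\ref{lem:sandwich}, since $\bE[\zeta_1^2]\le C(K^{-2}+1/N)$ and $N\ge n$.

For the lower bound, let $[\eps-w,\eps+w]\subset I$ and $J=[g^*(\eps-w),g^*(\eps+w)]$. Then $|J|\le Cw$, $\nu(3J)\le Cw$ and $\sag_{G^*}(\eps-w,\eps,\eps+w)\ge cw^2$. Take for $w$ a small multiple of $(n\log n)^{-1/3}$. For large $n$, Lemma~\ref{lem:reverse} gives $\Ex(\eps-w)+\Ex(\eps)+\Ex(\eps+w)\ge cw^2$. It remains to integrate over $\eps$.

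\medskip
\noindent{\it Point 2, upper bound.} Work on $\Omega$. Let $B=\,]j,k]$ be a block of the monotone rule with $u_k\ge b$ and $w=q(B)\ge6/K$. Take $u_i$ in the middle third of $[u_j,u_k]$. Then $u_i\ge u_k/3\ge\max\{b,w\}/3$. By~\eqref{eq:growth},
\[
\theta^*(]i,k])-\theta^*(]0,i])\ge g^*(u_i)-\theta^*(]0,i])\ge c .
\]
As $j<i<k$, the relation $]0,i]\prec\,]i,k]$ fails. With~\eqref{eq:close}, this gives $c\le C/\sqrt{Kw}+C\delta/w$. So there is a constant $C_2\ge6$ such that every block with $u_k\ge b$ has $q(B)\le C_2(1/K+\delta)$.

Let $\eps\in I$ and $\zeta=\zeta_0+C_2(1/K+\delta)$, and assume $\zeta\le b$. The block $]j,k]$ with $t_j<\eps\le t_k$ has $u_j\le\eps+\zeta_0$ and $u_k\ge\eps-\zeta_0\ge b$. Hence $[u_j,u_k]\subset[\eps-\zeta,\eps+\zeta]$. The procedure behind $H^\circ$ classifies the earlier blocks and rejects the later ones. So Lemma~\ref{lem:sandwich} applies to it. We conclude with~\eqref{eq:Hcirc} and $\bE[\zeta^2]\le C(1/N+K^{-2}+\Delta_n)$.

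\medskip
\noindent{\it Point 2, lower bound.} Let $\eps=\min I$ and $J=[g^*(\eps),g^*(\eps+w)]$, with $w$ small. Let $\psi$ vanish on $J$, equal the identity outside $3J$, and be continuous and affine on the two remaining intervals. Then $\psi$ is $(C/w)$-Lipschitz, $\psi(z)\le z$ and $\nu(3J)\le Cw$. Moreover,
\[
G_\psi(\eps+w)=G_\psi(\eps)\ge G^*(\eps)-Cw\ge c .
\]
A monotone procedure has $H_\psi(\eps+w)\ge(1+w/\eps)H_\psi(\eps)$. So $|H_\psi(t)-G_\psi(t)|\ge cw$ for some $t\in\{\eps,\eps+w\}$. Lemma~\ref{lem:distort} then gives $\bE_\psi[R_t]\ge cw^2$.

Let $k=\lceil\sqrt{\log n}\rceil$, and take for $w$ a multiple of $e^{-3k}/n$ small enough that $n\nu(3J)\le e^{-3k}$. A labeled example contributes a factor at most $2$ to the likelihood ratio if $z^*(X)\in3J$, and a factor $1$ otherwise. There are $k$ or more examples of the first kind with probability at most $(n\nu(3J))^k\le n^{-3}$. Hence $cw^2\le2^k\Ex(t)+n^{-3}$. For large $n$, this gives $\Ex(t)\ge n^{-2}e^{-C\sqrt{\log n}}$.

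\end{document}
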